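\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\takeaway}[2]{\begin{center}\fbox{\parbox{0.72\linewidth}{\textbf{#1 Takeaway:} \textit{#2}}}\end{center}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Loss}{Loss}

\begin{document}

\title{Learning double fibration transforms by counting bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double fibration transforms integrate a function over a smooth family of submanifolds.
Roddenberry, Tzou, Dokmani\'c, de Hoop and Baraniuk gave a data-efficiency theorem for these operators: under the Bolker condition, they can be learned from random examples with an error that falls faster than every power of the sample size.
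Their argument combines Gabor analysis, compressive sensing and the calculus of Fourier integral operators.
We give a short proof that needs none of these.
The smooth functions that parameterize the transform can be stored very accurately in $J$ bits, and $J$ Gaussian examples suffice to choose among $2^J$ candidates by least squares.
The proof also bounds the error in the $L^2$ operator norm and removes a logarithm from the sample size.
\end{abstract}

\medskip

\noindent A basic question in scientific machine learning is how many input-output pairs are needed to determine an operator.
For Radon and ray transforms along unknown surfaces or curves, the learner has to find both where the kernel is supported and what weight it carries.
The main theorem of Roddenberry et al.~\cite[Theorem~1]{roddenberry} states that this is inexpensive.
For every $r>1$, about $(C_r/\epsilon)^{1/r}\log(1/\epsilon)$ random examples determine a double fibration transform satisfying the Bolker condition to accuracy $\epsilon$, when the error is tested against Gabor atoms.

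The argument in~\cite{roddenberry}, which is the only earlier one we know, is based on sparsity.
It estimates the Gabor matrix of the transform, counts the large entries of each row, and recovers the rows using the stable recovery theorem for $\ell_1$-minimization~\cite{candes}.
It then passes to general inputs using dual frames and the theorem that the normal operator is pseudodifferential.

We replace sparsity by \emph{description length}.
The kernel of the transform is singular, but the maps that parameterize its support and its weight are smooth.
Rounding their Fourier coefficients gives a short list of candidate operators, one of which is very close to the truth (Lemma~\ref{lem:code}).
A union bound shows that least squares selects a good candidate (Lemma~\ref{lem:select}).
The Bolker condition is needed only to discard high frequencies (Lemma~\ref{lem:band}), and a crude bound suffices.
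We prove all three lemmas in full, using Fourier series, integration by parts and Markov's inequality.

\section{Operator Learning with Finite Models}

Sample bounds for linear operators usually exploit a structure in the matrix of the operator.
Hierarchical low-rank structure is used for Green's functions of elliptic~\cite{boulle} and hyperbolic~\cite{wang} equations, wavelet sparsity for pseudodifferential operators~\cite{chen}, and Gabor sparsity in~\cite{roddenberry}.

An older principle, known in learning theory as Occam's razor~\cite{blumer}, uses only the number of hypotheses.
Jalali and Maleki~\cite[Theorem~1]{jalali} apply it to Gaussian measurements, and show that least squares over the codebook of a compression scheme recovers the signal.
For finite families of matrices probed by random vectors, see Amsel et al.~\cite[Section~2.1]{amsel}.
Lemma~\ref{lem:select} is this known argument, written for the operator norm.
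It is also classical that smooth functions have short descriptions~\cite{kolmogorov}, as do sets with smoothly parameterized boundaries~\cite{dudley}.
Our contribution is to observe that these ideas, applied to the parameterization of a double fibration, yield the theorem of~\cite{roddenberry}.

\section{Double Fibrations in Coordinates}

As in the statement and proof of~\cite[Theorem~1]{roddenberry}, the domains $Y\subset\RR^N$ and $X\subset\RR^n$ are compact and of positive volume.
Manifolds reduce to this case by Remark~\ref{rem:manifolds}.
After rescaling, $Y$ and $X$ lie in open unit cubes, which we regard as subsets of the tori $\TT^N$ and $\TT^n$, where $\TT=\RR/\ZZ$.
Functions on $X$ are extended by zero, and outputs of operators are restricted to $Y$.
Unmarked norms are $L^2$ norms or $L^2\to L^2$ operator norms.
Our operators are real, so their norms are the same over real and complex scalars.

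The incidence relation $Z\subset Y\times X$ is compact and smooth, has codimension $n''\leq n$, and carries a smooth measure $\mu$.
At the boundary of $Y\times X$, smoothness has its usual meaning: $Z$ is the part within $Y\times X$ of a smooth submanifold of $\RR^N\times\RR^n$, to which $\mu$ extends smoothly.
The projections $p$ and $q$ to the $y$ and $x$ variables are assumed to be submersions.
Disintegrating $\mu=\mu_y\,dy$ along $p$ defines the \emph{double fibration transform}
\begin{equation*}
    Ru(y)=\int u\,d\mu_y .
\end{equation*}
The fibers of integration have dimension $n'=n-n''$.
Below, $C$ denotes a constant that may depend on $R$ and on fixed exponents, but not on the sample size or on any bandwidth.

Since $p$ is a submersion, $y$ and some $n'$ of the coordinates of $x$ form a chart near any point of $Z$.
After reordering the coordinates of $x$, the relation is therefore locally a graph $x=(t,\phi(y,t))$ over a product of small balls $U\times W\subset(0,1)^N\times(0,1)^{n'}$.
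A partition of unity writes $R$ as the sum of a finite number $m$ of \emph{patches}
\begin{equation}\label{eq:patch}
    Su(y)=\int a(y,t)\,u\big(t,\phi(y,t)\big)\,dt,
    \qquad a\in C_0^\infty(U\times W).
\end{equation}
Each patch is bounded on $L^2$ by the Cauchy--Schwarz inequality, because the submersion $q$ pushes $a^2\,dy\,dt$ forward to a bounded density.

\begin{definition}[Bolker Condition~\cite{guillemin,mazzucchelli}]
    The \emph{Bolker condition} holds if the projection to $T^*Y$ from the conormal bundle of $Z$, with its zero section removed, is an injective immersion.
\end{definition}

In a patch, the conormal vectors are $\zeta\cdot d(\phi(y,t)-x'')$, where $x=(t,x'')$ and $\zeta\in\RR^{n''}$.
With $A=(\partial_y\phi)^\top$, the projection is thus $(y,t,\zeta)\mapsto(y,A(y,t)\zeta)$, up to a sign convention.
As noted in~\cite[Section~1.4]{mazzucchelli}, it is an immersion exactly when
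\begin{equation}\label{eq:bolker}
    Aw+(v\cdot\partial_tA)\zeta\neq0
    \qquad\text{for all }\zeta\neq0\text{ and all nonzero }(v,w)\in\RR^{n'}\times\RR^{n''}.
\end{equation}
We use only~\eqref{eq:bolker}, and never the injectivity of the projection.

\begin{example}[Lines in the Plane]
    For $\phi(y,t)=y_1+y_2t$, the vector in~\eqref{eq:bolker} is $(w,tw+v\zeta)$.
    When $\zeta\neq0$, it vanishes only for $v=w=0$.
\end{example}

\begin{remark}\label{rem:manifolds}
    We need no regularity of $\partial X$ or $\partial Y$, so compact manifolds are covered as well.
    Cut each manifold into finitely many compact pieces that lie in charts and overlap in null sets, and place the charts disjointly in a cube.
    This replaces the $L^2$ norms by equivalent ones and preserves the local conditions~\eqref{eq:patch} and~\eqref{eq:bolker}.
\end{remark}

\section{Data-Efficiency in Operator Norm}

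Let $\Pi_B$ be the Fourier projection on $\TT^n$ onto the frequencies in $[-B,B]^n$.
Let $V_B\subset L^2(X)$ consist of the restrictions to $X$ of the real trigonometric polynomials with these frequencies.
The training inputs will be \emph{standard Gaussian} in $V_B$, meaning that their coefficients in an orthonormal basis of $V_B$ are independent $\mathcal N(0,1)$ variables.
They are bandlimited, and are not adapted to the geometry of $R$.

\begin{theorem}\label{thm:main}
    Let $R$ be a double fibration transform satisfying the Bolker condition, and let $r>1$.
    There is a constant $C_r$ such that the following holds for every $\epsilon\in(0,1)$ and every integer $J\geq(C_r/\epsilon)^{1/r}$.
    An algorithm that is given only $X,Y,n'',r,J$ chooses $B$, draws independent standard Gaussian inputs $u_1,\dots,u_J\in V_B$, and forms from $\{u_j,Ru_j\}_{j=1}^J$ an estimate $\widehat R$ such that
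    \begin{equation*}
        \|\widehat R-R\|_{L^2(X)\to L^2(Y)}<\epsilon
    \end{equation*}
    with probability at least $1-2^{1-J}$.
\end{theorem}

This contains~\cite[Theorem~1]{roddenberry}.
The Gabor atoms $h_{\hat y,\hat\eta}$ used there are translates and modulations of one window $h$, and after changing $C_r$ we may assume $\|h\|=1$.
The Cauchy--Schwarz inequality then gives
\begin{equation*}
    \sup_{(\hat y,\hat\eta)\in T^*Y}\big|\langle h_{\hat y,\hat\eta},(\widehat R-R)u\rangle\big|<\epsilon\|u\|
\end{equation*}
simultaneously for all nonzero $u\in L^2(X)$, and the factor $\log(1/\epsilon)$ in the sample size is not needed.
In both statements $R$ is fixed, and $C_r$ reflects the size of the derivatives of its geometry.

\takeaway{First}{Superalgebraic learning rates hold in the operator norm, from unstructured random inputs.}

\section{Codebook Methods}

The proof rests on three lemmas.
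The first two concern fibers of dimension $n'\geq1$.
When $n'=0$ the fibers are finite, and $R$ can be recovered exactly (Appendix~\ref{app:finite}).

\subsection{Effective Bandwidth}

\begin{lemma}[Bandwidth]\label{lem:band}
    Let $n'\geq1$ and put $\sigma=1/(n+3)$.
    Under~\eqref{eq:bolker}, the patches of $R$ can be chosen so that each satisfies
    \begin{equation*}
        \|S(I-\Pi_B)\|\leq CB^{-\sigma}\qquad\text{for all }B\geq1.
    \end{equation*}
\end{lemma}

This is a weak form of the classical smoothing property of $R$~\cite{guillemin,hormander1971}, which~\cite{roddenberry} quotes from the theory of Fourier integral operators.
Any positive exponent would serve us, so we prove it directly by H\"ormander's $T^*T$ method for oscillatory integrals~\cite{hormander1973}.

\subsection{Description Length}

\begin{lemma}[Codebook]\label{lem:code}
    Let $n'\geq1$, $\kappa>0$ and $J\geq1$.
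    There is a set $\cF$ of at most $2^J$ bounded operators $L^2(X)\to L^2(Y)$, depending only on $X,Y,n',\kappa,J$, with the following property.
    Every double fibration transform $R$ with $n'$-dimensional fibers that obeys~\eqref{eq:bolker} satisfies
    \begin{equation*}
        \min_{T\in\cF}\|T-R\|\leq CJ^{-\kappa},
    \end{equation*}
    where $C$ depends only on $R$ and $\kappa$.
\end{lemma}

The codebook is explicit.
With $L=\lfloor J^{1/3}\rfloor$, a codeword has $L$ patches, each patch has $L$ Fourier coefficients, and each coefficient has $L$ bits.

\subsection{Least-Squares Selection}

\begin{lemma}[Selection]\label{lem:select}
    Let $R:L^2(X)\to L^2(Y)$ be a bounded operator, and let $\cF$ be a nonempty set of at most $2^J$ such operators.
    Let $u_1,\dots,u_J$ be independent and standard Gaussian in a subspace $V\subset L^2(X)$ of dimension $d\geq1$, with orthogonal projection $E_V$.
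    Let $\widehat T\in\cF$ minimize
    \begin{equation*}
        \Loss(T)=\sum_{j=1}^J\|Tu_j-Ru_j\|^2 .
    \end{equation*}
    Then, with probability at least $1-2^{1-J}$,
    \begin{equation*}
        \|(\widehat T-R)E_V\|\leq14\sqrt d\,\min_{T\in\cF}\|T-R\| .
    \end{equation*}
\end{lemma}

The factor $\sqrt d$ is harmless.
Lemma~\ref{lem:band} lets us take $d$ to be at most a fixed power of $J$, and Lemma~\ref{lem:code} beats every such power.

\takeaway{Second}{It suffices to have one training example for each bit in a description of the geometry.}

\section{Conclusion}

The data-efficiency of double fibration transforms follows from two facts: their parameterizations are smooth, and they damp high frequencies at some polynomial rate.
No sparse representation of the operator is required.
Like~\cite[Theorem~1]{roddenberry}, our theorem concerns the number of examples and makes no claim about running time.
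Our estimator searches up to $2^J$ candidates, whereas that of~\cite{roddenberry} solves a convex program for each output atom.
It would be interesting to know when gradient descent on the parameters of the patches attains the same rate.

\appendix

\section{Recovery from Random Examples}

We deduce Theorem~\ref{thm:main} from the lemmas.

\subsection{Fibers of Positive Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n'\geq1$]
    Put $B=J^{r/\sigma}$ and $V=V_B$, so that $d=\dim V\leq(3B)^n$.
    Take $\cF$ from Lemma~\ref{lem:code} with $\kappa=r+rn/(2\sigma)$.
    Select $\widehat T$ as in Lemma~\ref{lem:select}, and return $\widehat R=\widehat TE_V$.

    If $u\in L^2(X)$ is orthogonal to $V$, then its extension by zero satisfies $\Pi_Bu=0$.
    Summing Lemma~\ref{lem:band} over the patches therefore gives $\|R(I-E_V)\|\leq CB^{-\sigma}$.
    Hence, with probability at least $1-2^{1-J}$,
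    \begin{equation*}
        \|\widehat R-R\|
        \leq\|(\widehat T-R)E_V\|+\|R(I-E_V)\|
        \leq CB^{n/2}J^{-\kappa}+CB^{-\sigma}
        =2CJ^{-r}.
    \end{equation*}
    Any $C_r>2C$ has the required property.
\end{proof}

\subsection{Finite Fibers}\label{app:finite}

The case $n'=0$ includes pullbacks by diffeomorphisms.
The statement of~\cite[Theorem~1]{roddenberry} allows it, although such operators are not smoothing.
We treat it by the uniqueness argument behind Prony's method; see, for example,~\cite{kunis}.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n'=0$]
    By~\eqref{eq:patch}, each $\mu_y$ is a combination of at most $m$ point masses.
    Let $B$ be the largest integer with $(2B+1)^n\leq J$.
    Taking $C_r=(4m+1)^{nr}$ ensures $B\geq2m$.
    Almost surely the inputs span $V_B$.
    For almost every $y$, the data then determine $\int u\,d\mu_y$ for all $u\in V_B$.
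    Let $\widehat\mu_y$ be a combination of as few point masses in $X$ as possible with these same integrals, and set $\widehat Ru(y)=\int u\,d\widehat\mu_y$.

    The measure $\widehat\mu_y-\mu_y$ has at most $2m$ atoms and annihilates $V_B$.
    Suppose that it has an atom $z_0$.
    With $z$ ranging over its other atoms, the function
    \begin{equation*}
        x\mapsto\prod_{z}\sum_{i=1}^n\sin^2\big(\pi(x_i-z_i)\big)
    \end{equation*}
    belongs to $V_B$, vanishes at each $z$, and does not vanish at $z_0$.
    This is a contradiction, so $\widehat R=R$.
\end{proof}

\section{Proof of Lemma~\ref{lem:band}}

\begin{proof}
    Fix a point of $Z$, and let $A_0,A_0'$ be the values of $A,\partial_tA$ there.
    By~\eqref{eq:bolker}, compactness of unit spheres and scaling, there is $c>0$ such that
    \begin{equation}\label{eq:lower}
        |A_0w+(v\cdot A_0')\zeta|\geq2c\,(|w|+|\zeta||v|)\qquad\text{for all }v,w,\zeta.
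    \end{equation}
    Choose $U\times W$ so small that, on it, $A$ and $\partial_tA$ are within $c$ of $A_0$ and $A_0'$ as linear and bilinear maps, and each derivative of $\phi$ is bounded.
    Finitely many such neighborhoods cover $Z$, and we use them to define the patches.

    By density, it suffices to bound $\|Su\|$ for a trigonometric polynomial $u$ with $\Pi_Bu=0$ and $\|u\|=1$.
    Write $u(t,x'')=\sum_{k\in\ZZ^{n''}}u_k(t)e^{2\pi ik\cdot x''}$, so that $\sum_k\|u_k\|^2=1$ and
    \begin{equation*}
        Su(y)=\sum_k\int F_k(y,t)u_k(t)\,dt,
        \qquad F_k=a\,e^{2\pi ik\cdot\phi}.
    \end{equation*}
    We split the sum at $|k|=\lambda$, where $\lambda=B^{2\sigma}\in[1,B]$.

    \emph{Terms with $|k|\leq\lambda$.}
    Here $u_k$ has no frequencies in $[-B,B]^{n'}$, while $|\nabla_tF_k|\leq C\lambda$.
    By Parseval's identity in $t$, the $k$th term is at most $C\lambda B^{-1}\|u_k\|$ for every $y$.
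    There are $O(\lambda^n)$ such terms, so their sum is at most $C\lambda^{1+n/2}B^{-1}=CB^{-\sigma}$.

    \emph{Terms with $|k|>\lambda$.}
    The squared norm of their sum is at most
    \begin{equation}\label{eq:square}
        \sum_{|k|,|l|>\lambda}\iint_{W\times W}|K|\,|u_k(t)|\,|u_l(s)|\,dt\,ds,
        \qquad K=\int_U e^{2\pi i\Phi(y)}a(y,t)a(y,s)\,dy,
    \end{equation}
    where
    \begin{equation*}
        \Phi(y)=(k-l)\cdot\phi(y,s)+k\cdot\big(\phi(y,t)-\phi(y,s)\big).
    \end{equation*}
    Put $\rho=|k-l|+|k||t-s|$.
    By the mean value theorem, each derivative of $\Phi$ is $O(\rho)$, and $\nabla\Phi$ is within $c\rho$ of $A_0(k-l)+((t-s)\cdot A_0')k$.
    So~\eqref{eq:lower} gives $|\nabla\Phi|\geq c\rho$.
    For $\rho\geq1$, the vector field $(2\pi i|\nabla\Phi|^2)^{-1}\nabla\Phi\cdot\nabla$ fixes $e^{2\pi i\Phi}$, and its coefficients and their derivatives are $O(1/\rho)$.
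    Integrating by parts with it $2n+2$ times, and using $|K|\leq C$ for $\rho<1$, we obtain
    \begin{equation*}
        |K|\leq C(1+\rho)^{-2n-2}\leq C(1+|k-l|)^{-n-1}(1+\lambda|t-s|)^{-n-1}.
    \end{equation*}
    The right side is a convolution kernel on $\ZZ^{n''}\times\RR^{n'}$ of total mass at most $C\lambda^{-n'}\leq C/\lambda$.
    By Young's inequality, the sum in~\eqref{eq:square} is at most $C/\lambda=CB^{-2\sigma}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:code}}

\begin{proof}
    For a continuous map $\theta=(a,\gamma):\TT^N\times\TT^{n'}\to\RR\times\RR^n$ and a periodic function $u$, put
    \begin{equation*}
        S_\theta u(y)=\int_{\TT^{n'}}a(y,t)\,u(\gamma(y,t))\,dt .
    \end{equation*}
    Each patch~\eqref{eq:patch} equals $S_\theta$ for a smooth $\theta$.
    Indeed, take $\gamma$ to be $(t,\phi(y,t))$, in the original order of coordinates, times a cutoff in $C_0^\infty(U\times W)$ that equals one on the support of $a$.

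    List the real Fourier basis for such maps as $e_1,e_2,\dots$, in order of increasing frequency.
    Thus each $e_\ell$ is a sine or cosine times a coordinate vector of $\RR^{1+n}$.
    Put $L=\lfloor J^{1/3}\rfloor$ and $\Lambda=J^{\kappa/\sigma}$.
    Let $\Theta$ consist of the combinations of $e_1,\dots,e_L$ whose coefficients are among the $2^L$ integer multiples of $2^{1-L}L$ in $[-L,L)$.
    Define
    \begin{equation*}
        \cF=\big\{(S_{\vartheta_1}+\dots+S_{\vartheta_L})\Pi_\Lambda:\ \vartheta_1,\dots,\vartheta_L\in\Theta\big\}.
    \end{equation*}
    Then $|\cF|\leq2^{L^3}\leq2^J$.
    Since $0\in\cF$, we may assume that $J$ is large, by increasing $C$.

    Let $\theta=\sum_\ell c_\ell e_\ell$ describe one of the $m$ patches from Lemma~\ref{lem:band}.
    As $\theta$ is smooth, $c_\ell$ decays faster than every power of $\ell$.
    Once $L>\max_\ell|c_\ell|$, rounding down $c_1,\dots,c_L$ gives $\vartheta\in\Theta$ with
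    \begin{equation*}
        \|\theta-\vartheta\|_\infty\leq2^{1-L}L^2+\sum_{\ell>L}|c_\ell|,
    \end{equation*}
    which decays faster than every power of $J$.
    The mean value theorem gives $\|(S_\theta-S_\vartheta)f\|_\infty\leq C\|\theta-\vartheta\|_\infty\|f\|_{C^1}$, and the Cauchy--Schwarz inequality gives $\|\Pi_\Lambda u\|_{C^1}\leq C\Lambda^{1+n/2}\|u\|$.
    Together with Lemma~\ref{lem:band}, these yield
    \begin{align*}
        \|S_\theta-S_\vartheta\Pi_\Lambda\|
        &\leq\|S_\theta(I-\Pi_\Lambda)\|+\|(S_\theta-S_\vartheta)\Pi_\Lambda\|\\
        &\leq C\Lambda^{-\sigma}+C\Lambda^{1+n/2}\|\theta-\vartheta\|_\infty
        \leq CJ^{-\kappa},
    \end{align*}
    because $\Lambda$ is a fixed power of $J$.
    Once $L\geq m$, we sum over the patches and take the remaining $L-m$ parameters $\vartheta_i$ to be zero.
\end{proof}

\section{Proof of Lemma~\ref{lem:select}}

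\begin{proof}
    A $\chi^2$ variable $G$ with $\nu$ degrees of freedom has $\mathbb Ee^{sG}=(1-2s)^{-\nu/2}$ for $s<1/2$.
    Markov's inequality with $s=(1-1/z)/2$ shows that $(ze^{1-z})^{\nu/2}$ bounds $\mathbb P(G\geq z\nu)$ for $z>1$, and bounds $\mathbb P(G\leq z\nu)$ for $0<z<1$.
    In particular,
    \begin{equation*}
        \mathbb P(G\geq4\nu)\leq2^{-\nu},\qquad\mathbb P(G\leq\nu/49)\leq4^{-\nu}.
    \end{equation*}
    By the first bound, $\sum_j\|u_j\|^2\leq4Jd$ except with probability at most $2^{-J}$.

    Fix $T\in\cF$, and let $v$ be a unit left singular vector of the finite-rank operator $(T-R)E_V$ for its largest singular value.
    The variables $\langle v,(T-R)u_j\rangle$ are independent centered Gaussians of variance $\|(T-R)E_V\|^2$, and the sum of their squares is at most $\Loss(T)$.
    By the second bound,
    \begin{equation*}
        \Loss(T)\geq\frac J{49}\|(T-R)E_V\|^2
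    \end{equation*}
    except with probability at most $4^{-J}$.
    By a union bound, this holds for all $T\in\cF$ except with probability at most $2^{-J}$.

    Outside the two exceptional events, every $T\in\cF$ satisfies
    \begin{equation*}
        \frac J{49}\|(\widehat T-R)E_V\|^2\leq\Loss(\widehat T)\leq\Loss(T)\leq4Jd\,\|T-R\|^2 .\qedhere
    \end{equation*}
\end{proof}

\end{document}
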